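# Distributional Counterfactual Explanations Become Quadrature Rules in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional counterfactual explanation (DCE) steers a model's output distribution towards a target while keeping the inputs close to the factual population in sliced Wasserstein distance. We ask what the closest such counterfactual looks like, and answer for models that read a fixed number of features out of $d$, the others being independent noise. As $d\to\infty$, the optimal squared distance is $(\Delta^2/k+o(1))\,d^{-k}$. Here $k$ is the least degree of a polynomial that separates the factual law from the valid ones, and $\Delta$ is the value of a finite moment problem. For a classifier, the closest counterfactuals collapse onto an algebraic hypersurface, and their total variation distance from the factual law tends to one. For a threshold classifier that must accept everyone, the counterfactual score converges to a Gauss–Radau quadrature rule, so only finitely many scores survive.

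## 1 Background

A counterfactual explanation (CE) gives one individual the smallest change that would alter a model's decision. You et al. (2025) lifted this idea to populations. Their DCE problem constrains the output law through optimal transport (OT), and uses the sliced Wasserstein distance to make the counterfactual inputs resemble the factual ones.

Consider a lender whose applicants have $d$ independent standard normal features. An applicant is accepted when a standardized linear score is at least $-1/2$, so 31% are rejected. The lender asks for the closest population in which everyone is accepted. Individual CE lifts the rejected applicants to the threshold and leaves the others alone. We show that the closest DCE has, in the limit of large $d$, **exactly two scores**: 80% of the population sits at $-1/2$ and 20% sits at $2$. Most of the applicants who were already accepted are pulled down to the threshold.

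**Motivation and Challenges.** Work on DCE has concentrated on solvers and on certifying their output. A stakeholder who reads the counterfactual's quantile plots also needs to know which patterns come from the model and which come from the objective. This calls for a description of the optimizer. Appendix A reviews related work.

The optimizer is hard to reach because the slices are coupled: they must all come from one nonnegative measure. The Gaussian approximation of random projections sees only two moments, whereas the solution is selected at order $d^{-k}$, and $k$ can be arbitrarily large. We therefore need the exact constant at that order, against competitors with arbitrary tails and dependence.

**Main Contribution.** We prove that slicing charges $\|T\|^2/(kd^k)$ for changing the $k$-th moment tensor of the relevant features by $T$ while preserving the lower moments. This reduces DCE to a moment problem and yields its optimal value and the shape of its solutions. Neither the relevant nor the ignored features need be Gaussian. When a classifier must give everyone the same label, the results extend to samples of polynomial size and to the weighted objective used by DCE solvers.

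## 2 Preliminaries and Problem Setup

**Sliced Wasserstein Distance.** Let $\mathcal W^2$ be the squared 2-Wasserstein distance. Let $\mathcal{SW}^2$ be its average over projections onto a uniformly random unit vector, and $\mathcal{SW}$ the square root. Take $g\sim N(0,I_d)$, and write $\nu_g$ for the law of $g\cdot X/\sqrt d$ given $g$, where $X\sim\nu$. By homogeneity,

$$\mathcal{SW}^2(\nu,\mu)=\mathbb E\,\mathcal W^2(\nu_g,\mu_g).\tag{1}$$

For a law $\alpha$, let $M_j(\alpha)=\int x^{\otimes j}\,d\alpha$. Tensors carry the Frobenius norm.

**DCE Problem Formulation.** The model $b:\mathbb R^p\to\mathbb R$ reads the features $x_S=(x_1,\dots,x_p)$ of $x\in\mathbb R^d$. Given a target law $y^*$ with finite second moment and a tolerance $U_y\ge0$, let

$$\mathcal C=\{\alpha:\ \mathcal W^2(b\sharp\alpha,y^*)\le U_y\}.$$

This is a convex set of laws on $\mathbb R^p$. Let $\mathcal C_c$ consist of its compactly supported members. A law $\nu$ on $\mathbb R^d$ is *valid* if its $x_S$-marginal $\nu^S$ lies in $\mathcal C$. For a factual law $\mu_d$, define

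$$V_d=\inf\{\mathcal{SW}^2(\nu,\mu_d):\ \nu\text{ valid}\}.\tag{2}$$

At the population level the chance constraints of You et al. are deterministic, and $V_d$ is the threshold value of their proximity budget $U_x$. Valid laws $\nu_d$ are *asymptotically optimal* if $\mathcal{SW}^2(\nu_d,\mu_d)=V_d+o(d^{-k})$, with $k$ as defined in Section 4. Exact minimizers qualify.

**Assumptions.** Only $d$ varies.

**(A1)** The factual law is $\mu_d=\rho\otimes\lambda^{\otimes(d-p)}$. The law $\rho$ on $\mathbb R^p$ has a density. The law $\lambda$ on $\mathbb R$ has mean $0$, variance $1$ and at least three support points. Both integrate $e^{c|x|}$ for some $c>0$.

**(A2)** The model $b$ is bounded, Borel and continuous $\rho$-almost everywhere, and $\rho\notin\mathcal C$. One of the following holds.

- (a) *Classifiers and tree ensembles:* $b$ takes finitely many values, each on a set of positive Lebesgue measure, and $\mathcal C\neq\emptyset$.
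- (b) *Scores:* $b$ is continuous, and $\mathcal W^2(b\sharp\alpha,y^*)<U_y$ for some $\alpha$.

If $\mu_d$ is standard Gaussian, rotation invariance allows $x_S$ to be any $p$ orthonormal linear combinations of the features.

## 3 Theoretical Foundations

This section gives matching bounds on the cost of changing a moment. Throughout, $L=\log d$, and a quantity is *negligible* if it is $O(d^{-r})$ for every $r$.

**Slicing Controls Moments.** The first bound applies to arbitrary competitors.

**Proposition 3.1.** *Assume (A1). Let $\nu_d$ be any laws with $D:=\mathcal{SW}(\nu_d,\mu_d)=O(d^{-1/2})$. Then $\nu_d(|x|>L\sqrt d)\to0$, and for every fixed $j\ge1$,*

$$\Big\|\int_{|x|\le L\sqrt d}x_S^{\otimes j}\,d\nu_d-M_j(\rho)\Big\|\le(\sqrt j+o(1))\,d^{j/2}D+o(1).$$

**The Constant Is Attained.** The second bound shows that nothing else about the marginal matters at leading order.

**Proposition 3.2.** *Assume (A1), and let $k\ge1$. Let $\alpha$ be a compactly supported law on $\mathbb R^p$ with a nonzero absolutely continuous part. If $M_j(\alpha)=M_j(\rho)$ for all $j<k$, then*

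$$\limsup_{d\to\infty}\ d^k\inf_{\nu^S=\alpha}\mathcal{SW}^2(\nu,\mu_d)\le\frac1k\|M_k(\alpha)-M_k(\rho)\|^2.$$

The proofs are in Appendices B and C. The obvious candidate $\alpha\otimes\lambda^{\otimes(d-p)}$ generally misses this constant. For $p=1$, Lemma C.1 shows that it loses a factor $(2k-1)!!/k!$. The optimal construction also adjusts the features that the model ignores, so as to hide the change in those it reads.

## 4 Solution of the DCE Problem

**General Models.** A *certificate* is a nonconstant polynomial $P$ on $\mathbb R^p$ such that

$$\int P\,d\alpha\ge\int P\,d\rho\qquad\text{for all }\alpha\in\mathcal C_c.$$

Let $k$ be the least degree of a certificate, and put

$$\Delta=\inf\{\|M_k(\alpha)-M_k(\rho)\|:\ \alpha\in\mathcal C_c,\ M_j(\alpha)=M_j(\rho)\text{ for }j<k\}.$$

Neither quantity depends on $d$ or $\lambda$.

**Theorem 4.1.** *Under (A1) and (A2), both $k$ and $\Delta$ are finite, and the following hold.*

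1. *The optimal value satisfies $d^kV_d\to\Delta^2/k$.*
2. *There is a certificate $P$ of degree $k$ such that, for every asymptotically optimal sequence and $X\sim\nu_d$,*
$$P(X_S)-\inf\{P(z):b(z)=b(X_S)\}\longrightarrow0\quad\text{in probability.}$$
3. *In case (a), every asymptotically optimal sequence satisfies $\mathrm{TV}(\nu_d^S,\rho)\to1$.*

The proof is in Appendix D. Part 2 says that all individuals with a given output nearly minimize the same polynomial over that level set of the model. Where they started plays no role. For a classifier, the counterfactual therefore concentrates on finitely many level sets of $P$.

**Threshold Classifiers.** Let $p=1$, $b=\mathbf 1_{[a,\infty)}$, $y^*=\delta_1$ and $U_y=0$, with $\rho((-\infty,a))>0$. Let $\pi_j$ be the monic orthogonal polynomials of $\rho$. Let $\zeta_j$ be the smallest zero of $\pi_j$, with $\zeta_0=\infty$.

**Theorem 4.2.** *Assume (A1). There is a unique $m\ge1$ with $\zeta_m\le a<\zeta_{m-1}$. Put $r=\pi_m(a)/\pi_{m-1}(a)$. Then*

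$$k=2m-1,\qquad\Delta=r\int\pi_{m-1}^2\,d\rho.$$

*For every asymptotically optimal sequence, $\nu_d^S$ converges weakly to the $m$-point Gauss–Radau rule of $\rho$ with endpoint $a$. This is the law on the zeros of $\pi_m-r\pi_{m-1}$ that shares its first $2m-2$ moments with $\rho$.*

The proof is in Appendix E. We have $\Delta>0$ except at the transition points $a=\zeta_m$.

Individual CE replaces $x_1$ by $\max(x_1,a)$, which is also the solution of the unsliced problem. It shifts the mean, so its squared sliced distance from $\mu_d$ is at least $(\mathbb E(a-X_1)_+)^2/d$. The DCE objective thus prefers the $m$-score population by a factor of order at least $d^{2m-2}$.

## 5 Sample Size Analysis

DCE solvers work with $n$-point clouds and with the weighted objective

$$Q(\nu)=(1-\eta)\,\mathcal{SW}^2(\nu,\mu_d)+\eta\,\mathcal W^2(b\sharp\nu^S,y^*).$$

Neither change removes the collapse.

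**Corollary 5.1.** *Assume (A1) and (A2)(a), with $y^*$ a point mass and $U_y=0$. Parts 2 and 3 of Theorem 4.1, and the convergence in Theorem 4.2, extend to the following sequences.*

1. *Valid $n$-point empirical laws that minimize, up to $o(d^{-k})$, the $\mathcal{SW}^2$ distance to an i.i.d. factual sample of size $n$, where $n/d^{2k}\to\infty$. The conclusions then hold in probability.*
2. *Laws that minimize $Q$ up to $o(d^{-k})$, for a fixed $\eta\in(0,1)$.*

The proof is in Appendix F. For comparison, the error in the sample mean alone puts a factual sample at expected squared sliced distance at least $(1-o(1))/n$ from $\mu_d$. When $n=o(d^k)$, the collapsed population optimum is therefore closer to $\mu_d$ than the factual sample is on average.

## 6 Numerical Results

The values below come from Theorem 4.2, not from simulation. For a standard normal score, $\pi_j$ is the Hermite polynomial $\mathrm{He}_j$, so

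$$\Delta=(m-1)!\,\frac{\mathrm{He}_m(a)}{\mathrm{He}_{m-1}(a)}.$$

| $a$ | Rejected | Limiting scores | Weights | $V_d\sim$ | Individual CE |
|---|---|---|---|---|---|
| $0.5$ | 69.1% | $0.5$ | $1$ | $0.25\,d^{-1}$ | $\ge0.48\,d^{-1}$ |
| $-0.5$ | 30.9% | $-0.5,\ 2$ | $0.8,\ 0.2$ | $0.75\,d^{-3}$ | $\ge0.039\,d^{-1}$ |
| $-1.5$ | 6.7% | $-1.5,\ 0.283,\ 2.117$ | $0.248,\ 0.665,\ 0.087$ | $0.648\,d^{-5}$ | $\ge0.00085\,d^{-1}$ |

The number of scores rises to two, three and four as the rejected share falls below 50%, 15.9% and 4.2%.

## 7 Conclusions

In high dimension, the closest DCE preserves as many moments as the output constraint allows and then minimizes the error in the next one. For classifiers this is an extremal moment problem with singular solutions. A staircase in a counterfactual quantile plot can therefore be produced by the objective alone.

Our results concern global optima, not the iterates of a particular solver. They leave open models with growing $p$, and ignored features that are dependent or binary.

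# Supplementary Materials

## A Related Work

Wachter et al. (2017) cast individual CE as a minimization problem. You et al. (2025) introduced DCE, and Gu et al. (2026) gave a solver that needs no model gradients. Monteiro and Loubes (2026) and Liu et al. (2026) build counterfactual laws by projection in the unsliced distance. Niles-Weed and Shkrob (2026) and Zighem (2026) compare sliced and unsliced distances in the worst case, with the dimension fixed. Such comparisons do not identify the solutions of (2).

Two analytic results are closest to ours. Nadjahi et al. (2021) approximate $\mathcal{SW}$ in high dimension using first and second moments, which cannot resolve the orders $k\ge3$. Chen and Niles-Weed (2020, Theorem 2.1) find the exact decay of $\mathcal W^2$ between two fixed laws with matching moments under heavy Gaussian smoothing. For Gaussian $\lambda$, our Lemma C.1 is essentially their theorem applied to each slice. Appendix B uses the same linearization of $\mathcal W^2$ in dual form.

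Hiding a moment-matching law in one direction, with Gaussian quadrature as a building block, appears in the lower bounds of Diakonikolas et al. (2017). Katsevich and Bandeira (2023) show that likelihood maximization at low signal-to-noise ratio matches moments one at a time. The extremal property of Radau rules is classical (Karlin and Studden, 1966), as is the saddle-point method of Appendix C.

To our knowledge, the sharp bound over all competitors, the construction attaining it, and the resulting description of DCE optimizers are new.

## B Proof of Proposition 3.1: Moment Control

We use two standard facts.

First, let $X\sim\beta\otimes\lambda^{\otimes(d-q)}$, where $\beta$ is a fixed law on $\mathbb R^q$ with all moments finite. Rosenthal's inequality gives $\mathbb E\big||X|^2/d-1\big|^{2r}=O(d^{-r})$ for every integer $r\ge1$. Given $X$, the variable $t=g\cdot X/\sqrt d$ is $N(0,|X|^2/d)$. Hence

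$$t\text{ has bounded moments of every order},\qquad\mathbb P(|X|>2\sqrt d)+\mathbb P(|t|>L/2)\text{ is negligible}.\tag{3}$$

Second, for a symmetric $j$-tensor $T$ on $\mathbb R^p$, put $\tau(z)=\langle T,z^{\otimes j}\rangle$. Its Wick polynomial is $\tau^\diamond=e^{-\nabla^2/2}\tau$, where $\nabla^2$ is the Laplacian. Gaussian integration by parts gives $\mathbb E[\tau^\diamond(g_S)f(g)]=\mathbb E[\tau(\nabla_S)f(g)]$ for polynomials $f$. In particular, for every $x\in\mathbb R^d$,

$$\mathbb E\,\tau^\diamond(g_S)^2=j!\,\|T\|^2,\qquad\mathbb E\big[\tau^\diamond(g_S)\,\mathrm{He}_j(g\cdot x/\sqrt d)\big]=j!\,d^{-j/2}\tau(x_S).\tag{4}$$

**Outliers.** Given $g$, let $(s,t)$ be the quantile coupling of $(\nu_d)_g$ and $(\mu_d)_g$. By (1), $\mathbb E(s-t)^2=D^2$. The function $(|\cdot|-L/2)_+$ is 1-Lipschitz, so (3) gives

$$\|(|s|-L/2)_+\|_{L^2}\le D+\text{negligible}.$$

If $|x|>L\sqrt d$, then $|g\cdot x|/\sqrt d\ge L$ with probability at least $1/4$. Therefore

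$$\nu_d(|x|>L\sqrt d)=O(D^2)+\text{negligible}.\tag{5}$$

**A Test Function.** Let $\|T\|=1$. All estimates below are uniform in $T$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$h(t)=\mathrm{He}_j(t)\chi(t/L^2),\qquad K(g)=\tau^\diamond(g_S)\mathbf 1_{|g_S|\le L},\qquad F(x)=\mathbb E\big[K(g)\,h(g\cdot x/\sqrt d)\big].$$

Then $|K|\le CL^j$ and $|h|,|h''|\le CL^{2j}$, so $|F|\le CL^{3j}$ everywhere.

For $|x|\le L\sqrt d$, both cutoffs are active with uniformly negligible probability. By (4) and Cauchy–Schwarz, $F(x)=j!\,d^{-j/2}\tau(x_S)$ on this ball, up to a negligible error. Let $\widetilde M_j$ be the truncated moment in the proposition. By (3) and (5),

$$\int F\,d(\nu_d-\mu_d)=j!\,d^{-j/2}\langle T,\widetilde M_j-M_j(\rho)\rangle+O(L^{3j}D^2)+\text{negligible}.\tag{6}$$

The left side equals $\mathbb E[K(g)(h(s)-h(t))]$. By Taylor's formula and Cauchy–Schwarz, it is at most

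$$D\,\big(\mathbb E[K(g)^2h'(t)^2]\big)^{1/2}+CL^{3j}D^2.\tag{7}$$

Given $X\sim\mu_d$, the vector $(g_S,g\cdot X/\sqrt d)$ is centered Gaussian, and its covariance tends to $I_{p+1}$ in probability. Its moments are bounded, and $|h'(t)|\le C(1+|t|)^j$. Hence, with $Z\sim N(0,1)$,

$$\mathbb E[K(g)^2h'(t)^2]\longrightarrow j!\;\mathbb E\,\mathrm{He}_j'(Z)^2=j\,(j!)^2.$$

Since $L^{3j}D\to0$, comparing (6) with (7) and maximizing over $T$ proves the proposition. ∎

## C Proof of Proposition 3.2: Attaining the Constant

We first compute the cost of a product law. We then enlarge the block of modified features to lower that cost.

**Lemma C.1.** *Let $\alpha',\rho'$ be fixed laws on $\mathbb R^q$ that integrate $e^{c|x|}$ for some $c>0$ and have equal moments of all orders below $k$. Put $R(v)=\int(v\cdot x)^k\,d(\alpha'-\rho')$. Then, with $g'\sim N(0,I_q)$,*

$$d^k\,\mathcal{SW}^2\big(\alpha'\otimes\lambda^{\otimes(d-q)},\ \rho'\otimes\lambda^{\otimes(d-q)}\big)\longrightarrow\frac{\mathbb E\,R(g')^2}{k\cdot k!}.$$

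*Proof.* Write $g=(g',g'')$, and set $H=L^2$ and $\delta=d^{-k}$. Convolve both projected laws with $N(0,\delta^2)$. This changes their distance by at most $2\delta=o(d^{-k/2})$.

Given $g$, the smoothed laws have Laplace transforms $A(z)\Lambda(z)$ and $B(z)\Lambda(z)$. Here $A$ and $B$ are the transforms of $g'\cdot x/\sqrt d$ under $\alpha'$ and $\rho'$, and

$$\Lambda(z)=e^{\delta^2z^2/2}\prod_{l>q}\int e^{zg_lx/\sqrt d}\,d\lambda(x).$$

**Good Directions.** Call $g$ *good* if

$$\max_l|g_l|\le L,\qquad\big||g''|^2/d-1\big|\le d^{-2/5},\qquad\int_{|u|\ge H}|\Lambda(iu)|\,du\le e^{-H^2/8}.$$

The first two conditions fail with negligible probability. For the third, let $\xi,\xi'\sim\lambda$ be independent. Averaging over $g$ gives

$$\mathbb E|\Lambda(iu)|^2=e^{-\delta^2u^2}\Big(\mathbb E\,e^{-u^2(\xi-\xi')^2/(2d)}\Big)^{d-q}.$$

The inner expectation decreases in $|u|$ and equals $1-(1+o(1))H^2/d$ at $|u|=H$. So $\mathbb E|\Lambda(iu)|\le e^{-H^2/4}e^{-\delta^2u^2/2}$ for $|u|\ge H$ and large $d$. By Markov's inequality, the third condition fails with probability $O(d^ke^{-H^2/8})$, which is negligible.

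For good $g$ and complex $|z|\le2H$, we have $|zg_l|/\sqrt d\le2L^3/\sqrt d$. Taylor expansion gives, uniformly,

$$\Lambda(z)=e^{z^2/2}\big(1+O(d^{-1/3})\big),\qquad A(z),\,B(z)=1+O(d^{-1/3}),$$

$$A(z)-B(z)=d^{-k/2}z^k\big(R(g')/k!+O(d^{-1/3})\big).$$

**Inversion.** Let $f_A,f_B$ be the densities of the smoothed laws, and $F_A,F_B$ their distribution functions. The values $f_A(t)$, $f_B(t)$ and $F_B(t)-F_A(t)$ equal

$$\frac1{2\pi i}\int_{i\mathbb R}E(z)\Lambda(z)e^{-zt}\,dz$$

for $E=A$, $E=B$ and $E=(A-B)/z$, respectively.

Let $g$ be good and $|t|\le L+1$. The range $|\operatorname{Im}z|\ge H$ contributes $O(e^{-H^2/8})$. Move the remaining segment to $[t-iH,t+iH]$. On the two horizontal connectors, $|e^{z^2/2-zt}|\le e^{-H^2/2}$. These errors stay negligible after division by the standard normal density $\varphi(t)$.

On the new segment, $z=t+iu$ and $e^{z^2/2-zt}=e^{-(t^2+u^2)/2}$. Since $\mathbb E(t+iZ)^{k-1}=\mathrm{He}_{k-1}(t)$, we obtain

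$$f_A(t),\,f_B(t)=\varphi(t)\big(1+O(d^{-1/4})\big),$$

$$F_B(t)-F_A(t)=d^{-k/2}\varphi(t)\Big(\frac{R(g')}{k!}\mathrm{He}_{k-1}(t)+O(d^{-1/4})\Big).\tag{8}$$

**The Transport Cost.** Let $G=F_A^{-1}\circ F_B$ be the optimal map, and let $|t|\le L$. On $[t-d^{-1/4},t+d^{-1/4}]$ we have $f_A=(1+o(1))\varphi(t)$, while (8) is $o(d^{-1/4})\varphi(t)$. So $G(t)$ lies in this interval. The mean value theorem then gives

$$G(t)-t=(1+o(1))\,d^{-k/2}\Big(\frac{R(g')}{k!}\mathrm{He}_{k-1}(t)+O(d^{-1/4})\Big).$$

Square this, integrate against $f_B$ over $|t|\le L$, and average over good $g$. As $\mathbb E\,\mathrm{He}_{k-1}(Z)^2=(k-1)!$, this yields the stated limit.

By (3), the event that $g$ is bad or $|t|>L$ has negligible probability. Also by (3), $t$ and $G(t)$ have bounded fourth moments after averaging over $g$. So this event contributes a negligible cost, by Cauchy–Schwarz. ∎

**Lemma C.2.** *For odd $N$ there is $\psi:\mathbb R^N\to\mathbb R$ with $\sup|\psi|=O(N^{-1/2})$ such that, for $\xi\sim\lambda^{\otimes N}$,*

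$$\mathbb E\,\psi(\xi)=0,\qquad\mathbb E[\psi(\xi)\,\xi]=0,\qquad\mathbb E[\psi(\xi)\,\xi\xi^\top]=I_N/N.$$

*Proof.* The functions $1,x,x^2$ are linearly independent in $L^1(\lambda)$. So there is a function $\gamma$ with $|\gamma|\le1$, $\int\gamma\,d\lambda=\int x\gamma\,d\lambda=0$ and $\kappa:=\int x^2\gamma\,d\lambda>0$.

Draw independent uniform signs $e_1,\dots,e_N$, with sum $\Sigma$. Given the signs, draw independent $\xi_i\sim(1+e_i\gamma)\lambda$. Then $\xi\sim\lambda^{\otimes N}$. Put

$$\psi(\xi)=\frac{\mathbb E[\operatorname{sign}\Sigma\mid\xi]}{\kappa\,\mathbb E|\Sigma|}.$$

Given the signs, the $\xi_i$ are independent and centered, with variances $1+\kappa e_i$. The identities follow from $\mathbb E\operatorname{sign}\Sigma=0$ and $\mathbb E[e_i\operatorname{sign}\Sigma]=\mathbb E|\Sigma|/N$. The bound follows from $\mathbb E|\Sigma|\asymp\sqrt N$. ∎

*Proof of Proposition 3.2.* Let $T=M_k(\alpha)-M_k(\rho)$, $\tau(z)=\langle T,z^{\otimes k}\rangle$ and $J=\lfloor k/2\rfloor$. Write $\tau^\diamond=\tau+\sum_{j=1}^J\tau_j$, with $\tau_j$ homogeneous of degree $k-2j$.

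No nonzero polynomial vanishes $\alpha$-almost everywhere, so the Gram matrices of monomials in $L^2(\alpha)$ are invertible. Hence there are polynomials $u_j$, orthogonal in $L^2(\alpha)$ to all polynomials of degree below $k-2j$, with

$$\int u_j(x)(v\cdot x)^{k-2j}\,d\alpha(x)=\frac{2^j(k-2j)!}{k!}\,\tau_j(v).$$

Split the first $JN$ ignored features into blocks $I_1,\dots,I_J$ of size $N$. Put $\rho'=\rho\otimes\lambda^{\otimes JN}$ and

$$\alpha'=\Big(1+\sum_{j=1}^Ju_j(x_S)\,\psi(x_{I_1})\cdots\psi(x_{I_j})\Big)\,\alpha\otimes\lambda^{\otimes JN}.\tag{9}$$

The $u_j$ are bounded on the support of $\alpha$, so the density in (9) lies in $[0,2]$ for large $N$. Since $\psi$ has mean zero, $\alpha'$ is a probability law with $x_S$-marginal $\alpha$.

The $j$-th term of (9) annihilates a monomial unless that monomial has degree at least $k-2j$ in $x_S$ and at least $2$ in each of $I_1,\dots,I_j$. Thus $\alpha'$ and $\rho'$ have equal moments below order $k$. At order $k$, the multinomial theorem gives

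$$R(g')=\tau(g_S)+\sum_{j=1}^J\tau_j(g_S)\prod_{l\le j}\frac{|g_{I_l}|^2}{N}.$$

As $N\to\infty$, this tends to $\tau^\diamond(g_S)$ in $L^2$. By (4), $\mathbb E\,R(g')^2\to k!\,\|T\|^2$. Apply Lemma C.1 for fixed $N$, and then let $N\to\infty$. ∎

## D Proof of Theorem 4.1: Optimal Value and Collapse

**Step 1: The Moment Sets.** Define the convex sets

$$\mathcal M_j=\big\{(M_i(\alpha)-M_i(\rho))_{1\le i\le j}:\ \alpha\in\mathcal C_c\big\}$$

in the corresponding spaces of symmetric tensors. Nonzero linear functionals on these spaces correspond to nonconstant polynomials of degree at most $j$, modulo constants. By separation, a certificate of degree at most $j$ exists exactly when $0\notin\operatorname{int}\mathcal M_j$.

Suppose no certificate exists. Then for each $j$ some $\alpha_j\in\mathcal C_c$ matches the moments of $\rho$ up to order $j$. The exponential moment makes $\rho$ moment-determinate, so $\alpha_j\to\rho$ weakly. Since $b$ is bounded and continuous $\rho$-almost everywhere, $\mathcal W^2(b\sharp\alpha_j,b\sharp\rho)\to0$. This gives $\rho\in\mathcal C$, a contradiction.

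So $k<\infty$. Moreover $0\in\operatorname{int}\mathcal M_{k-1}$, which gives $\Delta<\infty$. For $k=1$, we read $\mathcal M_0$ as the zero-dimensional space.

There is a law $\alpha_0\in\mathcal C_c$ with a density. In case (a), spread each weight of a valid output law uniformly over a bounded part of its class. In case (b), truncate and mollify a strictly valid law, keeping it strictly valid.

Reweight $\alpha_0$ by one plus a small centered polynomial, within a single class in case (a). This preserves validity and moves the moments in every direction. So $\mathcal M_k$ has nonempty interior.

**Step 2: Upper Bound.** Since $0\in\operatorname{int}\mathcal M_{k-1}$, some mixture of $\alpha_0$, with positive weight, and another member of $\mathcal C_c$ matches the moments of $\rho$ below order $k$. Mix a little of this law into a near-minimizer in the definition of $\Delta$. Proposition 3.2 applies to the result and gives

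$$\limsup d^kV_d\le\Delta^2/k.\tag{10}$$

**Step 3: Lower Bound.** Let $\nu_d$ be asymptotically optimal, and let $D=\mathcal{SW}(\nu_d,\mu_d)$. By (10), $D=O(d^{-k/2})$. By Proposition 3.1, the truncated moments up to order $k$ are bounded, and the mass outside $|x|\le L\sqrt d$ tends to zero.

Discard that mass, take the $x_S$-marginal, and restore validity as follows.

- In case (a), put the discarded mass at fixed representatives of the same classes.
- In case (b), renormalize. The output error is then at most $U_y+o(1)$, so by convexity it suffices to mix in $\alpha_0$ with weight $o(1)$.

Either repair changes the moments up to order $k$ by $o(1)$. We obtain $\alpha_d\in\mathcal C_c$ with

$$\begin{gathered}\mathrm{TV}(\alpha_d,\nu_d^S)\to0,\qquad M_j(\alpha_d)\to M_j(\rho)\quad(j<k),\\ \|M_k(\alpha_d)-M_k(\rho)\|\le\sqrt k\,d^{k/2}D+o(1)\le\Delta+o(1).\end{gathered}\tag{11}$$

The function $v(y)=\inf\{\|T\|:(y,T)\in\mathcal M_k\}$ is finite and convex on $\mathcal M_{k-1}$. It is therefore continuous at the interior point $0$, where it equals $\Delta$. So (11) forces $\liminf\sqrt k\,d^{k/2}D\ge\Delta$. With (10), this proves part 1.

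**Step 4: The Polynomial.** The set $\mathcal B=\{(0,T):\|T\|\le\Delta\}$ misses $\operatorname{int}\mathcal M_k$. Indeed, $0$ is not interior, and any other interior point in $\mathcal B$ could be shrunk, contradicting the definition of $\Delta$. Hence some nonzero functional $\ell$ satisfies

$$\inf_{\mathcal M_k}\ell\ \ge\ \max_{\mathcal B}\ell\ \ge\ 0.$$

Its polynomial $P$ is a certificate, so it has degree exactly $k$. By (11), the points of $\mathcal M_k$ given by $\alpha_d$ approach $\mathcal B$. Therefore

$$\int P\,d\alpha_d\longrightarrow c_*:=\inf_{\alpha\in\mathcal C_c}\int P\,d\alpha>-\infty.$$

Put $P_*(y)=\inf\{P(z):b(z)=y\}$, and let $P_R(y)$ be the same infimum restricted to $|z|\le R$. Take $R$ large enough that this ball contains the support of $\alpha_d$. For each output $y$ attained in the ball, choose a point $z_R(y)$ in the ball with

$$b(z_R(y))=y,\qquad P(z_R(y))\le P_R(y)+1/R.$$

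The choice can be made Borel. In case (a) it is a finite choice, and in case (b) it is a measurable selection from compact fibers.

The law $(z_R\circ b)\sharp\alpha_d$ has the same outputs as $\alpha_d$, so it belongs to $\mathcal C_c$. Letting $R\to\infty$, monotone convergence gives $c_*\le\int P_*\circ b\,d\alpha_d$. Hence

$$0\le\int(P-P_*\circ b)\,d\alpha_d\le\int P\,d\alpha_d-c_*\longrightarrow0.$$

The integrand is nonnegative, so Markov's inequality and (11) prove part 2.

In case (a), $P_*$ takes finitely many values. Level sets of $P$ are $\rho$-null, so $\rho(P-P_*\circ b\le\varepsilon)\to0$ as $\varepsilon\to0$. For fixed $\varepsilon>0$, the same set has $\nu_d^S$-probability tending to one. This proves part 3. ∎

## E Proof of Theorem 4.2: The Gauss–Radau Limit

We use the following classical facts (Chihara, 1978, Chapters I–II). For real $r$, the polynomial $\pi_m-r\pi_{m-1}$ has $m$ simple real zeros, strictly interlaced by those of $\pi_{m-1}$. These zeros carry unique positive weights that reproduce the moments of $\rho$ up to order $2m-2$.

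The $\zeta_j$ strictly decrease. If all of them exceeded $a$, the rules with $r=0$ would be supported in $[a,\infty)$ and converge weakly to $\rho$, which is impossible. So $m$ exists and is unique.

Interlacing shows that $r\ge0$, and that $a$ is the smallest zero of $\pi_m-r\pi_{m-1}$. Hence the associated rule $\alpha_*$ belongs to $\mathcal C_c$. Write $\pi_m-r\pi_{m-1}=(x-a)\omega(x)$, with $\omega$ monic of degree $m-1$, and put

$$P(x)=(x-a)\,\omega(x)^2.$$

Then $P\ge0$ on $[a,\infty)$, and orthogonality gives

$$\int P\,d\rho=\int(\pi_m-r\pi_{m-1})\,\omega\,d\rho=-r\int\pi_{m-1}^2\,d\rho\le0.$$

So $P$ is a certificate of degree $2m-1$.

Suppose $\widetilde P$ is a certificate of lower degree, normalized so that $\int\widetilde P\,d\rho=0$. Testing on point masses gives $\widetilde P\ge0$ on $[a,\infty)$, and exactness gives $\int\widetilde P\,d\alpha_*=0$. So $\widetilde P$ vanishes at $a$, and to second order at the other $m-1$ nodes. These $2m-1$ zeros force $\widetilde P=0$, a contradiction. Thus $k=2m-1$.

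If $\alpha\in\mathcal C_c$ matches the moments of $\rho$ below order $k$, then, as $P$ is monic,

$$M_k(\alpha)-M_k(\rho)=\int P\,d\alpha+r\int\pi_{m-1}^2\,d\rho.$$

The first term on the right is nonnegative and vanishes for $\alpha_*$. This identifies $\Delta$.

Finally, (11) gives $0\le\int P\,d\alpha_d\le\int P\,d\rho+\Delta+o(1)=o(1)$. On $[a,\infty)$, the polynomial $P$ vanishes only at the nodes and grows like $x^{2m-1}$. So the $\alpha_d$ are tight, every limit point is supported on the nodes, and moments up to order $2m-2$ pass to the limit. These moments determine the weights. Hence $\alpha_d$, and therefore $\nu_d^S$, converges weakly to $\alpha_*$. ∎

## F Proof of Corollary 5.1: Samples and the Weighted Objective

**Part 1.** Let a law on $\mathbb R$ have fifth absolute moment $M$. The expected $\mathcal W^2$ distance between this law and its $n$-point empirical measure is at most $CM^{2/5}n^{-1/2}$ (Fournier and Guillin, 2015, Theorem 1). By (1) and (3), the factual sample $\hat\mu$ satisfies

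$$\mathbb E\,\mathcal{SW}^2(\hat\mu,\mu_d)=O(n^{-1/2})=o(d^{-k}).$$

Fix $\varepsilon>0$. Step 2 of Appendix D gives valid laws $\nu_d'=\alpha'\otimes\lambda^{\otimes(d-q)}$, with $\alpha'$ fixed, such that $d^k\mathcal{SW}^2(\nu_d',\mu_d)\le\Delta^2/k+\varepsilon$ for large $d$. An $n$-point sample $\hat\nu'$ from $\nu_d'$ obeys the same sampling bound. It is almost surely valid, because every point receives the target label.

A near-minimizer $\hat\nu$ therefore satisfies

$$\begin{aligned}\mathcal{SW}(\hat\nu,\mu_d)&\le\mathcal{SW}(\hat\nu',\hat\mu)+\mathcal{SW}(\hat\mu,\mu_d)+o(d^{-k/2})\\&\le\mathcal{SW}(\nu_d',\mu_d)+o_{\mathbb P}(d^{-k/2}).\end{aligned}$$

Since $\varepsilon$ is arbitrary, $\mathcal{SW}^2(\hat\nu,\mu_d)=V_d+o_{\mathbb P}(d^{-k})$. Applying the theorems along almost surely convergent subsequences gives the conclusions in probability.

**Part 2.** Comparison with valid laws gives $Q(\nu_d)\le(1-\eta)V_d+o(d^{-k})$. Hence $\mathcal{SW}^2(\nu_d,\mu_d)\le V_d+o(d^{-k})$. Since $b$ takes finitely many values, the mass with a wrong label is $O(d^{-k})$.

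In Step 3 of Appendix D, move both this mass and the outliers to a fixed point of the target class. Moving the wrongly labeled mass changes the truncated moments up to order $k$ by $O(d^{-k}(L\sqrt d)^k)=o(1)$. So (11) still holds. Step 4 and the convergence argument in Appendix E use no other property of $\nu_d$. ∎
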